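# When Saturated PPN Has the Largest Possible Capture Region: Planar Interception of a Maneuvering Target with Time-Varying Speed

Claude

*Autonomous unpublished manuscript*

**Abstract:** In this paper, saturated pure proportional navigation (PPN) is compared with all controls, including those that know the entire future path of the target. The engagement is planar, nonlinear and lag-free. The missile has a prescribed time-varying speed and limits on lateral acceleration and field of view. The target is slower and maneuvers arbitrarily within a bound. First, under an explicit condition on the gain and the acceleration advantage, PPN is shown to saturate only on an initial arc. Then, if PPN loses the target before the line of sight has turned through an explicit angle, it is proved that no control could have captured it. Under an additional angle condition, which admits speed ratios up to about 0.46 for constant turning radius, PPN captures the target if and only if some control does, and the capture region is obtained in closed form. For a stationary target the angle threshold is sharp, and so is the gain threshold if the turning radius does not increase. Finally, it is shown that no causal law has this property against maneuvering targets in three dimensions.

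## 1 Introduction

Pure proportional navigation (PPN) turns the missile velocity at a rate proportional to the line-of-sight (LOS) rate. Once the command is limited, two questions arise. From which initial states does PPN still capture the target? And how many further states could be gained by a better law, for example one that predicts the target maneuver?

In Ref. [1], PPN against a stationary target is solved in arc-length domain for time-varying speed. The acceleration limit is treated by requiring that the command never saturates, which gives a sufficient condition for capture. Nonlinear capture conditions for moving targets go back to Ref. [2]. They are extended to arbitrary maneuvers by Lyapunov-like methods in Refs. [3]–[5], and switching missile speed is studied in Ref. [6]. In Ref. [7], capture regions under field-of-view (FOV) and acceleration limits are analyzed for a non-maneuvering target. For constant speeds, Ref. [8] determines when a curvature-limited pursuer has a strategy that captures from every state. Recently, Ref. [9] gave a bounded feedback law for a capture radius larger than the turning radius.

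The closest results on optimality are linear. Near a collision course, saturated proportional navigation with sufficient gain is an optimal strategy of the bounded-control game, as shown in Ref. [10]. In Ref. [11], a saturated linear-quadratic law is shown to remain optimal under a constant bound. Ref. [12] shows that this can fail under a time-varying bound, because it may pay to anticipate saturation.

Here the arc-length formulation of Ref. [1] is used to answer both questions without linearization, for each target path and speed profile separately. Under the gain condition (7) and the angle condition (9), the planar capture region of saturated PPN is given by Eq. (17), and **no control captures from any other state, even with complete knowledge of the future** (Theorem 2). Capture means zero miss distance with the target kept in the FOV. Without the angle condition, a weaker comparison holds for every speed ratio below one (Theorem 1). To our knowledge, no such comparison was previously available for nonlinear kinematics with a maneuvering target.

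The first step of the proof is a boundary argument of the kind used in Refs. [3]–[5]. The main step shows that postponing the hardest turn cannot help. It is related to the semipermeable barriers of Ref. [13].

## 2 Problem Formulation

Identify the plane with $\mathbb C$, let $e(x)=e^{ix}$ and $n(x)=ie^{ix}$, and denote the scalar product by a dot. The missile speed $v_m(t)>0$ is prescribed and is the same for all controls. A prime denotes differentiation with respect to the missile arc-length $s\in[0,\infty)$, almost everywhere when necessary.

Let $R=re(q)$ be the vector from missile to target. Let $\varphi$ be the flight path angle, $\theta=\varphi-q$ the leading angle, and $k$ the path curvature. Let $u$ be the target velocity vector divided by $v_m$. Then

$$R'=u-e(\varphi),\qquad \varphi'=k. \tag{1}$$

With $u_r=u\cdot e(q)$ and $u_\theta=u\cdot n(q)$, we have

$$r'=u_r-\cos\theta,\qquad rq'=u_\theta-\sin\theta,\qquad rq''+2r'q'=u'\cdot n(q)-k\cos\theta. \tag{2}$$

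Let $\rho(s)>0$ be the minimum turning radius. A *history* is a pair $(u,\rho)$ of locally Lipschitz functions satisfying

$$|u|\le m<1,\qquad \rho|u'|\le\eta,\qquad -\beta\le\rho'\le\beta_+, \tag{3}$$

where the four constants are nonnegative, and $\eta=0$ if $m=0$.

For example, suppose that the lateral acceleration limit is $A$, the target acceleration has magnitude at most $A_t$, and $-B_1\le\dot v_m\le B_2$. Then $\rho=v_m^2/A$, and one may take

$$\beta=\frac{2B_1}{A},\qquad \beta_+=\frac{2B_2}{A},\qquad \eta=\frac{A_t+m\max(B_1,B_2)}{A}. \tag{4}$$

If the limit is instead proportional to $v_m^2$, then $\rho$ is constant for every speed profile.

The FOV limit $\Theta$ is assumed to contain every closing collision course:

$$\mu:=\arcsin m<\Theta<\pi/2. \tag{5}$$

Initial states satisfy $r_0>0$ and $|\theta_0|\le\Theta$. A *control* is any measurable $k$ with $|k|\le1/\rho$, and it may depend on the entire history. It *captures* if $r(T)=0$ for some finite $T$, with $r>0$ and $|\theta|\le\Theta$ on $[0,T)$. Saturated PPN, called simply PPN below, is

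$$k=\frac{\operatorname{sat}\sigma}{\rho},\qquad \sigma=N\rho q',\qquad \operatorname{sat}\sigma=\max(-1,\min(1,\sigma)). \tag{6}$$

The *gain condition* is

$$\delta:=\cos\Theta-\eta-\beta_+(m+\sin\Theta)>0,\qquad N\ge N_0:=\frac{2(\cos\Theta+m)}{\delta}. \tag{7}$$

It implies $N\ge2$ and $\eta<\cos\Theta$. Next, let $\Omega$ be the unique number in $(\pi/2,\pi-\mu]$ with

$$\int_\mu^\Omega e^{\beta x}\cos x\,dx=0. \tag{8}$$

The *angle condition* is

$$\int_{-\Theta}^{\Lambda}e^{-\beta x}(\sin x-m)\,dx>0,\qquad \Lambda:=\Omega-\mu-\Theta. \tag{9}$$

For $\beta=0$ we have $\Omega=\pi-\mu$, and Eq. (9) becomes

$$\cos\Theta+\cos(\Theta+2\mu)>m(\pi-2\mu). \tag{10}$$

Eqs. (3), (5) and (7) are assumed throughout, except where low gains are examined in Section 3.4. Eq. (9) is not used before Section 3.3. All assumptions are preserved when a later instant is taken as the initial one.

## 3 Analysis of Saturated PPN against Maneuvering Target

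From Eqs. (2) and (6),

$$r\sigma'=N\rho\,u'\cdot n(q)-N\cos\theta\operatorname{sat}\sigma+2(\cos\theta-u_r)\sigma+N\rho'(u_\theta-\sin\theta). \tag{11}$$

If $\sigma\ge1$ and $|\theta|\le\Theta$, then $0<u_\theta-\sin\theta\le m+\sin\Theta$. Hence

$$r\sigma'\le 2(\cos\Theta+m)-N\delta+4(\sigma-1)\le4(\sigma-1). \tag{12}$$

The case $\sigma\le-1$ is symmetric. By Gronwall's inequality, the bound $|\sigma|\le1$ persists while $r>0$ and $|\theta|\le\Theta$.

When $|\sigma|\le1$, we have $r\theta'=(N-1)(u_\theta-\sin\theta)$. This points strictly inward at $\theta=\pm\Theta$, so both bounds persist together. Moreover,

$$\left[r(\cos\theta)^{-1/(N-1)}\right]'=(\cos\theta)^{-N/(N-1)}\,[u\cdot e(\varphi)-1]\le-(1-m),$$

so $r$ reaches zero in finite arc-length. This proves:

**Lemma 1.** *From any state with $|\theta|\le\Theta$ and $|\sigma|\le1$, PPN captures and keeps $|\sigma|\le1$.*

In particular, PPN captures if $q_0'=0$. By a rotation and, if needed, a reflection, we assume from now on that $q_0=0$ and $q_0'>0$. Then $-\Theta\le\theta_0<\mu$.

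### 3.1 Closed-Form Solution Analysis

The *hard turn* is the control $k=1/\rho$. For this control,

$$\varphi(s)=\theta_0+\int_0^s\frac{d\xi}{\rho},\qquad R=r_0-P,\qquad P(s)=X(s)+iY(s):=\int_0^s[e(\varphi)-u]\,d\xi. \tag{13}$$

The curve $P$ depends on neither $r_0$ nor $N$. Write $P'=|P'|e(\gamma)$ with $|\gamma-\varphi|\le\mu$. Then $1-m\le|P'|\le2$, and

$$|P'|\gamma'=P''\cdot n(\gamma)\ge\frac{\cos\mu-\eta}{\rho}>0,\qquad rq'=|P'|\sin(q-\gamma). \tag{14}$$

Thus $\gamma$ increases strictly from $\gamma(0)\in[-\Theta-\mu,0)$. We say that the hard turn *loses the target* if there is $s_1>0$ such that

$$r>0\ \text{ and }\ q'>0\ \text{ on }[0,s_1],\qquad \theta(s_1)<-\Theta. \tag{15}$$

Suppose that PPN fails. By Lemma 1, $\sigma>1$ as long as the target has stayed in the FOV, so PPN flies the hard turn. On this arc,

$$(r^2q')'\le-\delta r/\rho,\qquad (r\cos\theta)'\le-(1-m)+r/\rho.$$

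The nonnegative quantity $r\cos\theta+r^2q'/\delta$ therefore decreases at a rate of at least $1-m$. Hence the exit instant $s_e=\inf\{s:|\theta(s)|>\Theta\}$ is finite. At that instant $r>0$ and $\sigma>1$, and $q'>0$ forces $\theta=-\Theta$. Eq. (15) then holds for some $s_1>s_e$ arbitrarily close to $s_e$.

Conversely, suppose that Eq. (15) holds. At the exit instant of the hard turn, $\theta'=1/\rho-q'\le0$, so $\sigma\ge N>1$. Eq. (12) is also valid along the hard turn wherever $\sigma\ge1$, so $\sigma$ cannot have been at most 1 earlier. Thus PPN flies the hard turn and leaves the FOV. In summary:

**Lemma 2.** *PPN fails if and only if the hard turn loses the target.*

Now suppose that $Y$, which is initially decreasing, has a first positive zero $s_*$, and that

$$\varphi(s_*)+\Theta<\pi. \tag{16}$$

We call $s_*$ the *return instant*. Since $Y'=|P'|\sin\gamma$, the angle $\gamma_*=\gamma(s_*)$ lies in $(0,\pi)$. The zero is therefore simple, and it is the only positive zero while $\gamma<\pi$. Define

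$$r_{\min}=\sup_{0<s<s_*}\Big[X(s)-Y(s)\cot\big(\varphi(s)+\Theta\big)\Big]. \tag{17}$$

By continuity, $r_{\min}\ge X(s_*)$. On $(0,s_*)$, both $q$ and $\varphi+\Theta$ lie in $(0,\pi)$, and $\cot q=(r_0-X)/(-Y)$. So $\theta(s)<-\Theta$ exactly when $r_0$ is less than the bracket in Eq. (17).

If $r_0<r_{\min}$, there is $s_1<s_*$ with $q(s_1)>\varphi(s_1)+\Theta>\gamma(s_1)$. By Eq. (14), $q-\gamma$ is strictly decreasing whenever it meets a multiple of $\pi$. It starts in $(0,\pi)$ and is positive at $s_1$, so it stays in $(0,\pi)$ on $[0,s_1]$. Hence Eq. (15) holds.

Conversely, let Eq. (15) hold. If $s_1<s_*$, then $r_0<r_{\min}$ directly. Otherwise $q(s_*)=\pi$, and $r_0<X(s_*)\le r_{\min}$. We obtain:

**Lemma 3.** *Under Eq. (16), PPN captures if and only if $r_0\ge r_{\min}$. If it fails, then $s_e<s_*$.*

### 3.2 Performance Analysis against Arbitrary Controls

Quantities belonging to a competing control carry a tilde. The comparison needs three preparations.

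**Monotone LOS.** Suppose that a competitor captures. At the first zero of $\tilde q'$, if there is one, replace the rest of its flight by the constant-bearing course $\tilde\varphi=\tilde q+\arcsin(u\cdot n(\tilde q))$, with $\tilde q$ fixed. This course has $|\tilde\theta|\le\mu$, $\rho|\tilde k|\le\eta/\cos\mu<1$ and $\tilde r'\le-(1-m)$, so it also captures. We may therefore assume

$$\tilde q\ge0,\qquad \tilde\varphi\ge-\Theta. \tag{18}$$

**A chord inequality.** Consider a hard turn from heading $\varphi_1$ to heading $\varphi_2$, with final radius $\rho_2$ and chord $C=\int_{\varphi_1}^{\varphi_2}\rho\,e(\varphi)\,d\varphi$. If $\psi-\varphi_1\le\Omega$ and $|\psi-\varphi_2|\le\pi/2$, then

$$C\cdot e(\psi)+\rho_2\max\{\sin(\psi-\varphi_2)-m,\,0\}\ge0. \tag{19}$$

To prove this, put $x=\psi-\varphi$ and $x_j=\psi-\varphi_j$. The claim is immediate if $x_1\le\pi/2$. Otherwise, $d\rho/d\varphi=\rho\rho'\ge-\beta\rho$ shows that $w(x)=\rho e^{-\beta x}$ is nonincreasing. Since $\cos x$ changes sign at $\pi/2$, Eq. (8) gives

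$$C\cdot e(\psi)=\int_{x_2}^{x_1}w\,e^{\beta x}\cos x\,dx\ \ge\ w(\tfrac\pi2)\int_{x_2}^{\Omega}e^{\beta x}\cos x\,dx=-w(\tfrac\pi2)\int_{\mu}^{x_2}e^{\beta x}\cos x\,dx.$$

The last expression is nonnegative if $x_2\le\mu$. If $x_2>\mu$, it is at least $-w(x_2)e^{\beta x_2}(\sin x_2-m)=-\rho_2(\sin x_2-m)$.

**Postponing the hard turn.** Follow the competitor up to arc-length $\lambda$ and fly the hard turn afterwards. For $s\ge\lambda$ this gives

$$\varphi_\lambda(s)=\tilde\varphi(\lambda)+\int_\lambda^s\frac{d\xi}{\rho},\qquad R_\lambda(s)=\tilde R(\lambda)+\int_\lambda^s[u-e(\varphi_\lambda)]\,d\xi.$$

With $\varepsilon=1/\rho(\lambda)-\tilde k(\lambda)\ge0$, differentiation yields

$$\partial_\lambda\varphi_\lambda=-\varepsilon,\qquad \partial_\lambda R_\lambda=i\varepsilon C,\qquad C=\int_\lambda^se(\varphi_\lambda)\,d\xi. \tag{20}$$

Now suppose that PPN fails with $q(s_e)<\Omega-\Theta$, while a competitor satisfying Eq. (18) captures at $T$. Choose $s_1$ in Eq. (15) so that $\Psi=\varphi(s_1)$ satisfies

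$$0\le\Psi+\Theta<q(s_1)<\Omega-\Theta. \tag{21}$$

First, $T>s_1$. Otherwise $\tilde R(T)=0$ would give

$$R(T)=\int_0^T2\sin\frac{\varphi-\tilde\varphi}{2}\;e\!\left(\frac{\varphi+\tilde\varphi}{2}-\frac\pi2\right)ds.$$

Here $0\le\varphi-\tilde\varphi<\pi$. The directions in the integrand lie in $[-\Theta-\pi/2,\ \varphi(T)-\pi/2]$, an interval shorter than $\pi$. Since $R(T)\ne0$, the angle $q(T)$ would lie in that interval modulo $2\pi$. This is impossible, because $\varphi(T)-\mu<q(T)<\pi$.

Next, put $H=\min\{\Psi,\max_{[0,T]}\tilde\varphi\}$. Let $\psi=H+\Theta$ if $H=\Psi$, and $\psi=H+\mu$ if $H<\Psi$. By Eqs. (18) and (21),

$$\psi-\tilde\varphi<\Omega\ \text{ on }[0,T],\qquad 0<q(s_1)-\psi<\pi.$$

In particular, $R(s_1)\cdot n(\psi)>0$. Define

$$U(s)=\int_0^s[u\cdot n(\psi)+m]\,d\xi,\qquad F=R\cdot n(\psi)-U,$$

and define $\tilde F$ and $F_\lambda$ in the same way. The function $U$ is nondecreasing, and $F'=\sin(\psi-\varphi)-m$.

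Let $s_H$ and $\tilde s$ be the first instants at which the hard turn and the competitor, respectively, reach heading $H$. For $0\le\lambda\le\tilde s$, define $\tau(\lambda)$ by $\varphi_\lambda(\tau)=H$. Then $\tau(0)=s_H$, $\tau(\tilde s)=\tilde s$ and $\tau'=\varepsilon\rho(\tau)\ge0$. Eqs. (19) and (20) give

$$\frac{d}{d\lambda}F_\lambda(\tau(\lambda))=\varepsilon\left[C\cdot e(\psi)+\rho(\tau)\big(\sin(\psi-H)-m\big)\right]\ge0.$$

Consequently,

$$\tilde s\ge s_H,\qquad \tilde F(\tilde s)\ge F(s_H). \tag{22}$$

Case 1: $H=\Psi$. Here $s_H=s_1$, and Eq. (22) gives $\tilde R(\tilde s)\cdot n(\psi)\ge R(s_1)\cdot n(\psi)>0$. But the left side equals $-\tilde r\sin(\tilde\theta+\Theta)\le0$, or zero if $\tilde s=T$. This is a contradiction.

Case 2: $H<\Psi$. Here $\mu\le\psi-\tilde\varphi\le\pi-\mu$ on $[0,T]$, so $\tilde F$ is nondecreasing. On $[s_H,s_1]$ we have $-\pi<\psi-\varphi\le\mu$, so $F$ is nonincreasing there. Using Eq. (22) and $T>s_1$,

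$$0=\tilde F(T)+U(T)\ge F(s_H)+U(s_1)\ge F(s_1)+U(s_1)=R(s_1)\cdot n(\psi)>0.$$

This is again a contradiction. In summary:

**Theorem 1.** *Assume Eqs. (3), (5) and (7), with any $m<1$. If PPN fails and $|q(s_e)-q_0|<\Omega-\Theta$, then no control captures from the same initial state against the same history.*

### 3.3 Capture Region Analysis

Assume now the angle condition (9). Its integral is nonpositive if $\Lambda\le\Theta$. Hence $\Lambda>\Theta$, which gives

$$2\Theta+\mu<\Omega,\qquad \cos\Theta>m. \tag{23}$$

Along the hard turn, $\rho e^{\beta\varphi}$ is nondecreasing. Let $c>0$ be its value at heading $\mu$. On $[-\Theta,\Lambda]$, the function $\sin x-m$ changes sign only at $\mu$. At heading $\Lambda$ we therefore have

$$Y\ge\int_{\theta_0}^{\Lambda}\rho\,(\sin\varphi-m)\,d\varphi\ge c\int_{-\Theta}^{\Lambda}e^{-\beta x}(\sin x-m)\,dx>0.$$

Thus the return instant exists, and

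$$\varphi(s_*)<\Lambda,\qquad 0<\gamma_*<\Omega-\Theta. \tag{24}$$

In particular, Eq. (16) holds, and PPN captures exactly when $r_0\ge r_{\min}$. It remains to exclude every other control when $r_0<r_{\min}$. There are two cases.

Case 1: $X(s_*)\le r_0<r_{\min}$. For $s<s_*$ we have $0\le\gamma_*-\gamma(s)<\Omega+\mu\le\pi$. Hence

$$R(s)\cdot n(\gamma_*)=-[r_0-X(s_*)]\sin\gamma_*-\int_s^{s_*}|P'|\sin(\gamma_*-\gamma)\,d\xi\le0.$$

Since $0\le q<\pi$ there, $q(s_e)\le\gamma_*<\Omega-\Theta$. Theorem 1 applies.

Case 2: $r_0<X(s_*)$. Suppose that a competitor captures at $T$. Let $\lambda_0$ be the first zero of $\tilde q'$, or $T$ if there is none. For $\lambda<\lambda_0$, the construction above applies to the hard turn starting from the competitor's state at $\lambda$. At its return instant $s_*(\lambda)$,

$$R_\lambda(s_*(\lambda))=D(\lambda)\,e(\tilde q(\lambda)) \tag{25}$$

for a real number $D(\lambda)$, with $D(0)=r_0-X(s_*)<0$. The return is a simple zero, so $s_*$ and $D$ are locally Lipschitz.

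Let $\gamma_*(\lambda)$ be the direction of $e(\varphi_\lambda)-u$ at the return, and put $\chi=\gamma_*-\tilde q$. By Eq. (24), $0<\chi<\Omega-\Theta$. Differentiate Eq. (25) using Eq. (20), and take the scalar product with $n(\gamma_*)$. The term containing $s_*'$ vanishes, leaving

$$D'=(\tilde q'\cot\chi)\,D-\frac{\varepsilon\,C\cdot e(\gamma_*)}{\sin\chi}. \tag{26}$$

Now $\gamma_*-\tilde\varphi(\lambda)=\chi-\tilde\theta<\Omega$, and $\gamma_*$ is within $\mu$ of the final heading. Eq. (19) gives $C\cdot e(\gamma_*)\ge0$. By Eq. (26), $D<0$ on all of $[0,\lambda_0)$. By Lemma 3, PPN started from any of these states fails before $s_*(\lambda)$.

As $\lambda\to\lambda_0$, the angle between $e(\tilde\varphi)-u$ and the LOS tends to zero. If $\lambda_0<T$, this follows from $\tilde q'(\lambda_0)=0$ and $\Theta+\mu<\pi$. If $\lambda_0=T$, it follows from $\tilde R(\lambda)=\int_\lambda^T[e(\tilde\varphi)-u]\,ds$, whose integrand is continuous and nonzero. By Eq. (14), $\gamma'$ has a positive lower bound near $\lambda_0$, so $s_*(\lambda)-\lambda\to0$.

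PPN started at $\lambda$ therefore loses the target after an LOS rotation of

$$\varphi_\lambda(s_e)+\Theta-\tilde q(\lambda)\le\mu+\Theta+o(1).$$

By Eq. (23), this is less than $\Omega-\Theta$ for $\lambda$ close to $\lambda_0$. Theorem 1 says that no control captures from that state, although the competitor does. This contradiction completes the proof of the main result.

**Theorem 2.** *Assume Eqs. (3), (5), (7) and (9). For every history and every initial state in the FOV, the following are equivalent:*

1. *Some control, chosen with knowledge of the entire history, captures.*
2. *Saturated PPN captures.*
3. *Either $q_0'=0$, or $r_0\ge r_{\min}$, with $r_{\min}$ given by Eqs. (13) and (17) in coordinates where $q_0=0$ and $q_0'>0$.*

The region is thus the same for all $N\ge N_0$. The equivalence also passes to any family of histories: if some guidance law guarantees capture from a state against that family, so does PPN.

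For a stationary target, $m=\eta=0$, the result simplifies. Let $J(\Phi)=\int_0^\Phi e^{(-\beta+i)y}dy$. Eq. (8) says that $J(\Omega)\cdot e(\Omega)=0$, so $\arg J(\Omega)=\Omega-\pi/2$. The integral in Eq. (9) is a positive multiple of $J(\Omega)\cdot n(\Theta)$. Hence Eq. (9) is equivalent to $\Theta<\Omega-\pi/2$, that is,

$$e^{\beta(\pi/2+\Theta)}(\cos\Theta-\beta\sin\Theta)>\beta. \tag{27}$$

The derivative of the bracket in Eq. (17) is then $K/[\rho\sin^2(\varphi+\Theta)]$, where

$$K=\rho\sin\Theta\sin(\varphi+\Theta)+Y,\qquad K(0)\ge0,\qquad K'=(\cos\Theta+\rho'\sin\Theta)\sin(\varphi+\Theta)>0.$$

So the bracket is increasing, and we obtain:

**Corollary.** *For a stationary target, under Eqs. (7) and (27), $r_{\min}=X(s_*)$. This is the distance from the initial missile position at which the hard turn crosses the initial LOS.*

### 3.4 Sharpness Analysis

Four cases show that the restrictions of Theorem 2 cannot simply be removed.

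The first two share one construction. Suppose that a hard turn satisfies Eq. (16), keeps $|\theta|<\Theta$, hits the target at its return instant, and has $C\cdot e(\gamma_*)<0$. Precede it by a short straight segment. Eq. (26), whose derivation needs only Eq. (16), gives $D=0$ and $D'>0$ at the end of the segment. Hence $D<0$ slightly earlier. From that state PPN fails by Lemma 3, whereas flying straight and then turning captures.

Case 1: stationary target with $\Theta>\Omega-\pi/2$. Then $\beta>0$ and $\Omega<\pi$. Choose $\Phi\in(\Omega,\pi)$ so close to $\Omega$ that $\arg J(\Phi)<\Theta$ and $\Phi-\arg J(\Phi)+\Theta<\pi$. Let $\rho'=-\beta$ until a hard turn through $\Phi$ is complete, keep $\rho$ constant afterwards, and put the target at the end of the turn. With turn $y$ remaining, $|\theta|=\arg J(y)$, which increases with $y$ on $(0,\pi)$. The target thus stays inside the FOV. Finally, $C\cdot e(\gamma_*)$ is a positive multiple of $\int_0^\Phi e^{\beta x}\cos x\,dx<0$, so the construction applies.

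Case 2: moving target with a wide FOV. Take $\rho\equiv1$ and $u\equiv m>0$, and consider a hard turn from heading $-h$ to heading $h$ that ends at the target. For $h=\arccos m$,

$$r\cos\theta=\cos h\cos\varphi\,[\tan h-\tan\varphi-(h-\varphi)]>0\qquad(-h\le\varphi<h),$$

and $|\theta|\to\mu$ at impact. So $\sup|\theta|<\pi/2$, and this persists for slightly larger $h<\pi/2$. For such $h$, $C\cdot e(\gamma_*)$ has the sign of $\cos h-m<0$. The construction applies whenever $\Theta$ is close enough to $\pi/2$.

Case 3: low gain. Keep $\delta>0$ and Eq. (9), but let $0<N<2(1+m)/(1-\eta)$. Take $\rho\equiv1$ and $u=-m\,e(-\eta s/m)$, or $u\equiv0$ if $m=0$. Take $q_0=0$, $q_0'=1/N_0$ and $r_0$ small. The gain $N_0$ captures by Lemma 1.

Suppose that the gain $N$ also captures. By Eq. (23), $r'\le m-\cos\Theta<0$. Thus $T$, $\varphi$ and $u+m$ are $O(r_0)$, and so is $q$, because $R(s)=\int_s^T[e(\varphi)-u]\,d\xi$. For $\sigma\ge0$, Eq. (11) gives

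$$r\sigma'\ge(1-o(1))\,[N\eta+2(1+m)\sigma]-N\min(\sigma,1)\ge c_1\min(\sigma,1)$$

with $c_1>0$. Since $\sigma(0)>0$ and $\int_0^Tds/r=\infty$, we get $\sigma\to\infty$. However, $|(r^2q')'|\le2r$ and $r^2q'\to0$ at $T$, so $|q'|\le1/(\cos\Theta-m)$. This is a contradiction.

Case 4: three dimensions, with the magnitude of the curvature vector limited by $1/\rho$. For a stationary target, PPN stays in a plane. For any spatial control, the unsigned leading angle satisfies $r'=-\cos\theta$ and $|\theta'-\sin\theta/r|\le1/\rho$, so it is reproduced by a planar control. Theorem 2 therefore remains true for stationary targets.

Now let $m,\eta>0$, and assume Eq. (9). Take $\rho\equiv1$, initial missile direction $(1,0,0)$, and $R(0)=(\ell,z\ell^2,0)$, where $\ell$ is small and

$$3+\sqrt{1-\eta^2}<8z<\sqrt{16-\eta^2}. \tag{28}$$

This interval is nonempty because $0<\eta<1$. Consider the two histories $u_\pm=(0,0,\pm\min\{m,\eta\max(s-\ell/2,0)\})$.

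For $s\in[\ell/2,2\ell]$, the circular arc tangent to the initial missile direction and ending at the target position at $s$ has length $\ell+O(\ell^3)$. By continuity, its length equals $s$ for some $s$. Its curvature is then $2\sqrt{z^2+\eta^2/64}+o(1)<1$, and the leading angle along it is $O(\ell)$. Each history therefore admits capture.

On the other hand, any capture has $T=O(\ell)$ by Eq. (23), and hence $T=\ell+O(\ell^3)$. With $k_\perp$ denoting the last two components of the curvature vector, capture requires

$$(z,\pm\eta/8)=\ell^{-2}\int_0^\ell(\ell-s)\,k_\perp\,ds+o(1).$$

A causal law, one that uses only the past and present, acts identically against both histories on $[0,\ell/2]$. This interval contributes a common vector of length at most $3/8$, and the rest contributes at most $1/8$. Capturing both targets would require $8z\le3+\sqrt{1-\eta^2}+o(1)$, contrary to Eq. (28). In summary:

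**Theorem 3.**

1. *For a stationary target, if Eq. (27) is strictly reversed, then PPN with any gain satisfying Eq. (7) fails in some engagement where another control captures. The same is true for each $m>0$, with $\eta=\beta=\beta_+=0$, when $\Theta$ is close enough to $\pi/2$.*
2. *Given $\delta>0$ and Eq. (9), the conclusion of Theorem 2 fails for $0<N<2(1+m)/(1-\eta)$. For $m=\beta_+=0$, the threshold $N_0=2$ is therefore exact.*
3. *In three dimensions, under the parameter conditions of Theorem 2, its conclusion holds for stationary targets. If $m,\eta>0$, no causal law captures in every engagement where some control does.*

## 4 Numerical Examples

The values in this section are evaluated from the formulas above. No trajectory simulation is involved.

### 4.1 Scenario 1: Stationary Target

Let $v_m=500$ m/s, $A=50$ m/s² and $\Theta=60°$, so that $\rho=5000$ m. At constant speed, the Corollary reduces to the familiar turning-circle condition $r_0\ge2\rho|\sin\theta_0|$. The no-saturation condition of Ref. [1] is $r_0\ge N\rho|\sin\theta_0|$. Table 1 compares them.

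Table 1 Minimum initial relative distance (m)

| Initial leading angle | 15° | 30° | 45° | 60° |
|---|---|---|---|---|
| Ref. [1], $N=3$ | 3882 | 7500 | 10607 | 12990 |
| Ref. [1], $N=5$ | 6470 | 12500 | 17678 | 21651 |
| Exact, every $N\ge2$ | 2588 | 5000 | 7071 | 8660 |

For this FOV, Eq. (27) holds at $\beta=0.40$ and is reversed at $\beta=0.42$. PPN with $N\ge2$ thus has the largest possible capture region for every speed profile with $-0.20A\le\dot v_m\le0$. With a deceleration of $0.21A$, it can be beaten by delaying the turn.

### 4.2 Scenario 2: Maneuvering Target

Let the acceleration limit be proportional to $v_m^2$, so that $\beta=\beta_+=0$. Every row of Table 2 satisfies Eq. (10). The last two columns bracket the smallest gain for which the conclusion of Theorem 2 holds.

Table 2 Parameter sets covered by Theorem 2

| $\Theta$ | $m$ | $\eta$ | Left side of Eq. (10) | Right side | Necessary gain | Sufficient gain $N_0$ |
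|---|---|---|---|---|---|---|
| 20° | 0.3 | 1/3 | 1.514 | 0.760 | 3.90 | 4.09 |
| 30° | 0.4 | 1/3 | 1.088 | 0.927 | 4.20 | 4.75 |
| 45° | 0.3 | 0.2 | 0.882 | 0.760 | 3.25 | 3.97 |
| 60° | 0.2 | 0.1 | 0.621 | 0.548 | 2.67 | 3.50 |

## 5 Conclusion

In this paper, the exact planar capture region of saturated PPN is obtained for time-varying speed and arbitrary bounded target maneuvers, under explicit gain and angle conditions. It coincides with the capture region of all controls obeying the same acceleration and FOV limits, so predicting the target cannot enlarge it. For moving targets the two conditions are sufficient, and their exact thresholds remain open. Autopilot lag, measurement error and speed loss caused by the maneuver itself are outside the model.
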